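# On a Low-Degree Barrier for Shotgun Assembly with Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing analyses of shotgun sequencing suggest that a random sequence can be assembled efficiently whenever it can be assembled at all. We give evidence that heavy erasures break this pattern. A uniform binary string of length $n$ is observed through $K$ reads of length $L$, whose symbols are erased with a probability $\delta$ that may depend on $n$. Let $w=L(1-\delta)$ and $\mu=L(1-\delta)^2$.

If $w\ge(1+\eta)\log n$ and $C_\eta\log n\le L\le n^{1/3}$, we assemble the string exactly from $O(n\log n/w)$ reads in time $\exp(O(\log n+\log^2n/\mu))$. The time becomes polynomial if $L$ consecutive symbols are known in advance.

Our main result is a corresponding lower bound. If $w\ge\log n$ and $n/L\le K\le n^{2-\Omega(1)}/L^{10}$, then every polynomial in the reads of degree $o(\log^2n/\mu)$ has vanishing correlation with the symbol that follows a given read. The bound extends to all binary-input symmetric read channels. For erasures it is tight when, in addition, $w\ge1000\log n$, $\mu\le\log n$ and $K\ge nL^2$. It is unconditional for low-degree estimators, but it is not a lower bound for all algorithms.

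## I. Introduction

A shotgun sequencer returns short substrings of a long DNA molecule, called reads, without their locations. Two questions arise. Do the reads determine the molecule? If so, can it be computed in reasonable time?

The first question has a well-developed theory, starting from the coverage analysis of Lander and Waterman [1]. Motahari *et al.* [2] showed that, for a uniform binary string and noiseless reads, the critical read length is $2\log n$. A greedy algorithm, which merges reads two at a time, attains this limit. Later works treat memoryless noise [3], bounded corruptions [4] and adversarial erasures [5].

For DNA storage, where the string is a codeword, Ravi *et al.* [6] found the capacity with noiseless reads. Narayanan *et al.* [7] introduced the shotgun sequencing channel with erasures, in which low-quality base calls are discarded. They compared long reads with erasures to shorter noiseless reads, analysed a decoder that merges reads by exhaustive search, and asked for efficient methods. A converse for their channel appears in [8], and capacities for noisy non-overlapping fragments are determined in [9].

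On the second question, the usual combinatorial formulations of assembly are NP-hard in the worst case [10]. However, [2] and [11] show, in their noiseless models, that efficient algorithms reach or approach the information limits. We know of no earlier computational barrier for assembling a uniformly random sequence.

In the present work, we exhibit such a barrier. A read with erasures has about $w=L(1-\delta)$ visible symbols, and it can be located on a *known* string once $w$ exceeds $\log n$. Two overlapping reads have at most about $\mu=L(1-\delta)^2$ visible symbols in common. When $\mu\ll\log n<w$, the string can be determined even though overlaps cannot be recognised pairwise. In the parameter ranges stated in Section II, we show that extending a read by one symbol requires, and is achieved by, statistics that combine $\Theta(\log n/\mu)$ reads and $\Theta(\log^2n/\mu)$ symbols at a time. We also give an assembler whose running time is exponential in the latter quantity.

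We use the low-degree framework for estimation of Schramm and Wein [12], surveyed in [13]. Failure at degree $\omega(\log n)$ is commonly taken as evidence against polynomial-time algorithms. It is only evidence, since general forms of this implication are false [14]. The closest bounds concern Gaussian clustering [15] and planted dense cycles [16]; other techniques appear in [17], [18].

The plan of applying Jensen's inequality and then inverting a triangular system by cumulants is from [12]. There it relies on independent noise in the observations. Here the visible symbols are noiseless and every read comes from the hidden string, so we use the randomness of the sampling instead. Measuring degree in samples is from [19]. Our assembler borrows the joint alignment of several reads from [3], and symbol-by-symbol extension from the work on gapped probes [20]. The latter also showed that spreading out the observed symbols helps statistically.

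Section II gives the model and the results. Section III proves the lower bound, and Section IV gives the assembler. Section V concludes the paper, and the remaining proofs are in the appendices.

*Notation:* We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. The logarithms $\log$ and $\ln$ have bases $2$ and $e$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$. A *window* is a cyclic substring.

## II. Channel Description and Main Results

Let $x$ be uniform on $\{\pm1\}^{\mathbb Z_n}$. Read $Y_i$ has an independent uniform starting point $S_i\in\mathbb Z_n$. For $u\in[L]$, its symbol $Y_{iu}$ is the output of a memoryless channel with input $x_{S_i+u}$. We call the pair $(i,u)$ a *cell*. An assembler sees $Y_1,\dots,Y_K$ and succeeds if it outputs a rotation of $x$.

The read channel is described by a symmetric probability law $Q$ on $[-1,1]$. On input $a\in\{\pm1\}$, the output has law $(1+ay)\,Q(dy)$. Every binary-input symmetric channel takes this form once its output is replaced by the posterior mean of the input. Thus $|y|$ acts as a quality score. We assume $Q(\{0\})<1$ and define

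$$\varepsilon=\int y^2\,dQ,\qquad w=L\varepsilon,\qquad \mu=L\varepsilon^2 .$$

The channel $\mathsf{SSE}(\delta)$ of [7] is the case $Q(0)=\delta$, $Q(\pm1)=(1-\delta)/2$. Here $0$ denotes an erasure and $\varepsilon=1-\delta$. Two strings over $\{0,\pm1\}$ of equal length are *compatible* if they have opposite signs in no position. The parameters $K$, $L$ and $Q$ may depend on $n$.

The lower bound concerns a task much weaker than assembly. We draw one more read $Y_0$ and ask for the symbol that follows it. More generally, for $m\in[L]$, the target is

$$T_m=\prod_{u=L+1}^{L+m}x_{S_0+u}.$$

**Definition 1 (Order, degree and correlation).** An estimator $f(Y_0,\dots,Y_K)$ has *order* at most $k$ if it is a sum of bounded functions, each depending on $Y_0$ and at most $k$ other reads. It has *degree* at most $D$ if it is a sum of bounded functions, each depending on at most $D$ cells. Its correlation is

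$$\mathrm{Corr}_m(f)=\frac{|\mathbb E[T_mf]|}{\sqrt{\mathbb E[f^2]}}.$$

Every polynomial of degree $D$ in the read symbols has degree at most $D$ in this sense. The best multiple of $f$ estimates $T_m$ with mean squared error $1-\mathrm{Corr}_m(f)^2$. The main result of this work is the following.

**Theorem 1.** Consider any symmetric read channel. Let $KL\ge n$ and $k,D,m\in[L]$. Suppose that either

- $f$ has order at most $k$, and $\Gamma=e^{2k\mu}$; or
- $f$ has degree at most $D$, and $\Gamma=e^{5\sqrt{D\mu}}$.

If $\theta=256\,KL^{10}\Gamma/n^2\le1$, then

$$\mathrm{Corr}_m(f)^2\le 2e\sum_{r\ge1}\frac{\theta^r}{r!}\min\{1,2\varepsilon r\}^m\le10\,\theta. \tag{1}$$

**Corollary 1.** Fix $\gamma\in(0,1)$. Let $w\ge\log n$ and $n/L\le K\le n^{2-\gamma}/L^{10}$. Suppose that $f$ has

$$\text{order at most }\ \frac{\gamma\ln n}{4\mu}\qquad\text{or}\qquad\text{degree at most }\ \frac{\gamma^2\ln^2n}{100\,\mu}.$$

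Then $\mathrm{Corr}_m(f)^2\le2560\,n^{-\gamma/2}$ for all $m\in[L]$. If also $\varepsilon\to0$ and $m\ge\ln n$, then $\mathrm{Corr}_m(f)^2\le n^{-\omega(1)}$.

The remaining results concern $\mathsf{SSE}(\delta)$.

**Theorem 2.** For each $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Suppose that

$$w\ge(1+\eta)\log n,\qquad C_\eta\log n\le L\le n^{1/3},\qquad K\ge C_\eta\,\frac{n\ln n}{w}.$$

a) There is an assembler that succeeds with high probability and runs in time $\exp\big(O(\log n+\log^2n/\mu)\big)$.

b) If $x_1,\dots,x_L$ are also given, then $x$ can be recovered with high probability in polynomial time.

**Theorem 3.** Let $w\ge1000\log n$, $L\le n^{1/3}$ and $K\ge nL^2$. There is an estimator $f$ of order at most $\lceil1000\log n/\mu\rceil$ and degree $O(\mu+\log^2n/\mu)$ with $\mathrm{Corr}_1(f)\to1$.

Suppose that $\mu\le\log n$ and that the hypotheses of both Corollary 1 and Theorem 3 hold. Then the least order that gives non-vanishing correlation with $T_1$ is $\Theta(\log n/\mu)$, and the least degree is $\Theta(\log^2n/\mu)$.

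A simple converse shows that the threshold $w=\log n$ in Theorem 2 cannot be lowered when the number of reads is near-linear.

**Proposition 1.** Let $L\le n/2$ and $V\sim\mathrm{Bin}(L,1-\delta)$. Then

$$I(x;Y_1,\dots,Y_K)\le K\,\mathbb E\log(1+2^V/n). \tag{2}$$

In particular, if $w\le(1-\eta)\log n$ for a fixed $\eta>0$ and $K\le n^{1+o(1)}$, then every assembler succeeds with probability $o(1)$.

The following table summarises the results for $K=\lceil n\log n\rceil$ and $\omega(\log n)\le L\le n^{o(1)}$.

| Regime | Conclusion |
|---|---|
| $w\le(1-\eta)\log n$ | Assembly is impossible. |
| $w\ge(1+\eta)\log n$, $\ \mu=o(\log n)$ | Assembly is possible in time $e^{O(\log^2n/\mu)}$. Extending one read needs degree $\Omega(\log^2n/\mu)=\omega(\log n)$. |
| $w\ge(1+\eta)\log n$, $\ \mu=\Omega(\log n)$ | Assembly is possible in polynomial time. |

The middle regime requires $\delta\to1$. For fixed $\delta$, Theorem 2 gives polynomial time, with exponent $O(1/(1-\delta))$. At the other extreme, take $L=\lfloor n^{1/20}\rfloor$, $K=nL^2$ and $1-\delta=L^{-a}$ with $1/2<a<1$. The least degree is then $\Theta(L^{2a-1}\log^2n)$, which grows as a power of $n$.

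**Remark 1.** The results give an uncoded counterpart to the comparison in [7] between long erased reads and short clean reads. Fix $w=\bar w\log n$ with $1<\bar w<2$. If these symbols are contiguous, assembly is impossible at any coverage [2]. If they are scattered over a length $L$ with $C_\eta\log n\le L\le n^{o(1)}$, then $O(n)$ reads suffice. The price is time $e^{O(L)}$ for our assembler, and degree $\Omega(L)$ for any estimator of $T_1$ with non-vanishing correlation.

**Remark 2.** By Theorem 2b) and averaging, the first $L$ symbols can be fixed to a suitable public string. Under the hypotheses of Theorem 2, this gives a code of rate $1-L/n$ with polynomial-time decoding and vanishing average error.

**Remark 3.** Since one correct window suffices for assembly, an algorithm might need to succeed at only one lucky location. The last claim of Corollary 1 addresses this. An estimator that equals $T_m$ on an event of probability $p$, and is $0$ elsewhere, has $\mathrm{Corr}_m^2=p$. For $\varepsilon\to0$ and $m\ge\ln n$, the corollary excludes such a low-degree estimator for every inverse-polynomial $p$.

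**Remark 4.** The difference between $w$ and $\mu$ also affects the analysis in [7]. Lemma 4 there counts the possible successors of a read as if their prefixes had no erasures. For $L=\bar L\log n$ and $c=KL/n$, (2) limits uniform random codes to rate $c(1-\delta-1/\bar L)^+$. At $(\delta,\bar L,c)=(0.5,2.1,2)$ this is below $0.048$, whereas the rate claimed for such codes in [7, Theorem 1] exceeds $0.24$. We use no result of [7].

## III. Lower Bound (Proof of Theorem 1)

### A. Outline of the Proof

Reads that start far apart are independent, and their cells have the product law $Q$. We first bound $\mathbb E[f^2]$ from below by the norms of functions $b_U$, obtained by conditioning on such reads. We then write $\mathbb E[T_mf]$ exactly as $\sum_U\langle a_U,b_U\rangle$. Each $a_U$ involves only connected arrangements of reads, so it carries a factor of roughly $1/n$ per read. These arrangements have a forest structure, which controls their norms. The Cauchy–Schwarz inequality finishes the proof.

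In the degree case we set $k=D$, so that $f$ has order at most $k$ in both cases. The assumptions $\theta\le1$ and $KL\ge n$ give $n\ge256L^9$, and hence

$$K\ge k^2,\qquad n\ge10k^3L. \tag{3}$$

Averaging $f$ over the permutations of $Y_1,\dots,Y_K$ preserves $\mathbb E[T_mf]$ and does not increase $\mathbb E[f^2]$. We may therefore assume that

$$f=\binom Kk^{-1}\sum_{R\subseteq[K],\,|R|=k}h(Y_0,Y_R),$$

where $h$ is symmetric in its last $k$ arguments. In the degree case, $h$ has degree at most $D$.

### B. Definitions and Terminology

In this section, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the law under which all cells are independent with law $Q$. For $U\subseteq[k]$, let $U^+=U\cup\{0\}$. For fixed $y=(y_0,\dots,y_k)$, define the following functions of $x$:

$$\Lambda_i(s)=\prod_{u=1}^L(1+y_{iu}x_{s+u}),\qquad X_i=\frac1n\sum_{s\in\mathbb Z_n}\Lambda_i(s),\qquad T=\prod_{u=L+1}^{L+m}x_u .$$

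Thus $X_i$ is the density of read $i$ given $x$.

**Definition 2 (Separated reads).** Let $\mathrm{Sep}_U$ be the event that the points $S_i$, $i\in U^+$, are at pairwise cyclic distance greater than $(k+1)L$. Let $P_U(y)$ be the density of $(Y_0,\dots,Y_k)$ given $\mathrm{Sep}_U$, and put

$$b_U(y_{U^+})=\int h(y)P_U(y)\,dQ(y_{[k]\setminus U}).$$

Given $\mathrm{Sep}_U$, the cells of $Y_{U^+}$ have the product law. Hence $b_U$ is the conditional expectation of $h$ given $\mathrm{Sep}_U$ and $Y_{U^+}$. By a union bound and (3), $\Pr(\mathrm{Sep}_U)\ge1-5k^3L/n\ge1/2$.

**Definition 3 (The functions $a_R$).** Let $\kappa$ denote the joint cumulant over $x$ (Appendix A). Put

$$\tau_R=\kappa\big(T\Lambda_0(0),(X_j)_{j\in R}\big),\qquad \zeta_{i,J}=\kappa\big(\Lambda_i(0),(X_j)_{j\in J}\big).$$

For $U\subseteq R\subseteq[k]$, define

$$Z_{U,R}=\sum_{\varphi:R\setminus U\to U^+}\ \prod_{i\in U^+}\zeta_{i,\varphi^{-1}(i)},\qquad a_R=\tau_R-\sum_{U\subsetneq R}a_UZ_{U,R}. \tag{4}$$

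Note that $\zeta_{i,\emptyset}=1$, $Z_{R,R}=1$ and $a_\emptyset=\tau_\emptyset=0$. The function $a_R$ depends only on $y_{R^+}$.

**Definition 4 (Forest functions).** Let $V$ be a set of read indices. A *layout* $\sigma:V\to\mathbb Z$ places cell $(i,u)$ in column $\sigma_i+u$. For $B\subseteq V$, let $B_p$ be the set of cells of the reads in $B$ that lie in column $p$. Writing $y^A=\prod_{c\in A}y_c$, put

$$\mathrm{Ev}_p(B)=\sum_{A\subseteq B_p,\ |A|\text{ even}}y^A,\qquad \mathrm{Od}_p(B)=\sum_{A\subseteq B_p,\ |A|\text{ odd}}y^A.$$

An indexed family $\mathcal F$ of subsets of $V$ is a *forest* if the bipartite incidence graph between $V$ and $\mathcal F$ has no cycle. A *plain forest function* on $V$ is a product $\prod_{B\in\mathcal F}\prod_p\mathrm{Ev}_p(B)$, for some layout and some forest. A *rooted forest function* is such a product in which, for one member of $\mathcal F$, $\mathrm{Ev}$ is replaced by $\mathrm{Od}$ in exactly $m$ columns. We call these columns *special*.

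These functions arise because, for a uniform sign $\xi$,

$$\mathbb E\prod_{c\in B_p}(1+\xi y_c)=\mathrm{Ev}_p(B),\qquad \mathbb E\Big[\xi\prod_{c\in B_p}(1+\xi y_c)\Big]=\mathrm{Od}_p(B). \tag{5}$$

### C. Identities and Bounds on Quantities

**Lemma 1.** Let $\nu_r=\binom kr^2r!\,K^{-r}$. Then

$$\sum_{r=0}^k\nu_r\|b_{[r]}\|^2\le2e\,\mathbb E[f^2].$$

In the degree case, every $b_U$ has degree at most $D$.

*Proof.* Let $H_r=\mathbb E[h\mid x,Y_0,\dots,Y_r]$. Given $(x,Y_0)$, the other reads are i.i.d. Apply the Hoeffding decomposition (Appendix A) conditionally and then average. This gives numbers $v_j\ge0$ such that

$$\mathbb E[f^2]=\sum_j\frac{\binom kj^2}{\binom Kj}v_j\ge\sum_j\nu_jv_j,\qquad \mathbb E[H_r^2]=\sum_{j\le r}\binom rjv_j .$$

For $r\ge j$,

$$\frac{\nu_r}{\nu_j}\binom rj=\left(\frac{(k-j)!}{(k-r)!}\right)^2\frac{K^{-(r-j)}}{(r-j)!}\le\frac{(k^2/K)^{r-j}}{(r-j)!}.$$

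By (3), it follows that $\sum_r\nu_r\mathbb E[H_r^2]\le e\,\mathbb E[f^2]$.

Conditioning also on $S_0,\dots,S_r$ does not change $H_r$. Hence $b_{[r]}=\mathbb E[H_r\mid\mathrm{Sep}_{[r]},Y_0,\dots,Y_r]$. Jensen's inequality gives $\mathbb E[H_r^2]\ge\Pr(\mathrm{Sep}_{[r]})\|b_{[r]}\|^2\ge\frac12\|b_{[r]}\|^2$, which proves the first claim.

For the second claim, fix a term of $h$ that depends on at most $D$ cells, and fix starting points satisfying $\mathrm{Sep}_U$. The density $\mathbb E_x\prod_i\Lambda_i(S_i)$ factorises over the positions of $x$. Each position carries at most one cell of the reads in $U^+$. At a position that the term does not touch, integrating out the other reads therefore leaves the factor $1$. So the integral depends on at most $D$ cells of $y_{U^+}$. Summing over the terms and averaging over the starting points proves the claim. ∎

**Lemma 2.** $\mathbb E[T_mf]=\sum_{U\subseteq[k]}\langle a_U,b_U\rangle$.

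*Proof.* Put $M_J=\mathbb E_x\prod_{j\in J}X_j$. Given separated starting points $(s_i)_{i\in U^+}$, the density of the $k+1$ reads is

$$\mathbb E_x\Big[\prod_{i\in U^+}\Lambda_i(s_i)\prod_{j\in[k]\setminus U}X_j\Big].$$

Expand this moment into cumulants. A cumulant containing two of the factors $\Lambda_i(s_i)$ vanishes. To see this, expand each $X_j$ by multilinearity. Every argument then depends on one interval of length $L$. At most $k$ intervals cannot connect two separated ones, so the arguments split into two independent groups.

By shift invariance, a cumulant containing exactly one factor $\Lambda_i(s_i)$ equals $\zeta_{i,J}$. Summing over the partitions of the remaining variables restores their moment. The result does not depend on $(s_i)$, so

$$P_U=\sum_{R:\ U\subseteq R\subseteq[k]}Z_{U,R}\,M_{[k]\setminus R}.$$

By (4), $\sum_{U\subseteq R}a_UZ_{U,R}=\tau_R$. Therefore

$$\sum_Ua_UP_U=\sum_R\tau_RM_{[k]\setminus R}=\mathbb E_x\Big[T\Lambda_0(0)\prod_{j=1}^kX_j\Big].$$

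Multiply by $h$ and integrate over $y$. The left side becomes $\sum_U\langle a_U,b_U\rangle$. The right side becomes $\mathbb E[T_mh]=\mathbb E[T_mf]$. ∎

We call the sum of the absolute coefficients of a linear combination its *mass*.

**Lemma 3.** For $|R|=r\ge1$, the function $a_R$ is a linear combination of rooted forest functions on $R^+$, with mass at most $(16k^4L/n)^r$.

*Proof.* Consider $\tau_J$ or $\zeta_{i,J}$ with $|J|=j\le k$. By multilinearity, it is $n^{-j}$ times a sum of cumulants, one for each choice of starting points in $\mathbb Z_n^J$. Each of the $j+1$ arguments depends on an interval of length at most $2L$. The cumulant vanishes unless the intersection graph of these intervals is connected.

A connected arrangement covers at most $(k+2)L<n$ positions, so it lifts to a layout on $\mathbb Z$. It is determined by the order of the left endpoints and by the $j$ gaps between them, each of which lies in $[0:2L-1]$. Hence there are at most $(j+1)!\,(2L)^j$ connected arrangements.

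For each arrangement, expand the cumulant into products of moments, one product for each partition of the arguments. This expansion has mass at most $(j+1)^j$ (Appendix A). A partition is a forest. So, by (5), each product is a forest function, rooted for $\tau_J$ and plain for $\zeta_{i,J}$. The total mass is at most

$$(j+1)^j(j+1)!\,(2L/n)^j\le\beta^j,\qquad\text{where }\beta=8k^2L/n .$$

Now take two forest functions, at most one of them rooted, whose index sets share exactly one read. Translate one layout so that the shared read has the same position in both. The union of the two families is a forest, since the incidence graphs meet in a single vertex. Thus the product is again a forest function.

In each term of $a_UZ_{U,R}$, the factors $\zeta_{i,\varphi^{-1}(i)}$ are attached in this way, one at a time. By induction, $a_R$ is a combination of rooted forest functions. Its mass $\alpha_r$ satisfies

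$$\alpha_r\le\beta^r+\sum_{s=1}^{r-1}\binom rs\big((s+1)\beta\big)^{r-s}\alpha_s\le\beta^r+\sum_{s=1}^{r-1}(k^2\beta)^{r-s}\alpha_s .$$

If $\alpha_s\le(2k^2\beta)^s$ for all $s<r$, the right side is at most $(k^2\beta)^r(2^r-1)$. Hence $\alpha_r\le(2k^2\beta)^r$. ∎

Let $\Pi$ be the identity in the order case. In the degree case, let $\Pi$ be the orthogonal projection onto the closed span of the functions of at most $D$ cells.

**Lemma 4.** Let $F$ be a rooted forest function on $r+1$ reads, with $r\in[k]$. Then

$$\|\Pi F\|^2\le\min\{1,2\varepsilon r\}^m\,\Gamma^r .$$

*Proof.* All expectations here are under the product law. Write $F=\prod_pF_p$, where $F_p$ depends on the $d_p\le r+1$ cells of column $p$. The factors are independent, and $\sum_pd_p^2\le(r+1)^2L$.

Expand $F_p$ as a sum of terms $\prod_{B\in\mathcal F}y^{A_B}$, where each $A_B\subseteq B_p$ has a prescribed parity. Let $A$ be the set of cells that occur to an odd power in a term.

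Different terms have different sets $A$. Indeed, suppose that $(A_B)\ne(A'_B)$ gave the same set. Each read has at most one cell in the column, so the pairs $(c,B)$ with $c\in A_B\triangle A'_B$ define a nonempty set of edges of the incidence graph. Every vertex has even degree in this edge set. The incidence graph would then contain a cycle.

Since $Q$ is symmetric, the terms are therefore orthogonal. Since $|y_c|\le1$, a term has second moment at most $\varepsilon^{|A|}$. Also, $|A|$ is odd in special columns and even in the others. With $\lambda=\min\{1,2\varepsilon r\}$, we obtain

$$\begin{aligned}
&\mathbb EF_p=1,&&\mathbb EF_p^2\le\cosh(\varepsilon d_p)&&\text{in ordinary columns},\\
&\mathbb EF_p=0,&&\mathbb EF_p^2\le\sinh(\varepsilon d_p)\le\lambda\cosh(\varepsilon d_p)&&\text{in special columns}.
\end{aligned}$$

Put $z=\mu(r+1)^2/2$, so that $\sum_p\varepsilon^2d_p^2/2\le z$. Using $\cosh t\le e^{t^2/2}$, we get $\|F\|^2\le\lambda^me^z\le\lambda^me^{2k\mu r}$. This settles the order case.

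In the degree case, write $F_p=1+(F_p-1)$ in the ordinary columns and expand the product. The resulting components are orthogonal. A component with more than $D$ mean-zero column factors, counting the special ones, is orthogonal to every function of $D$ cells. Using $\cosh t-1\le e^tt^2/2$ and $\cosh t\le e^t$, we get

$$\|\Pi F\|^2\le\lambda^me^{\varepsilon(r+1)D}\sum_{j\le D}\frac{z^j}{j!}.$$

For $j\le D$ we have $j!\le D^j$. So the sum is at most $\sum_j(Dz)^j/(j!)^2\le e^{2\sqrt{Dz}}=e^{(r+1)\sqrt{2D\mu}}$. Also, $D\le L$ gives $\varepsilon D\le\sqrt{D\mu}$. The total exponent is therefore at most $(r+1)(1+\sqrt2)\sqrt{D\mu}\le5r\sqrt{D\mu}$. ∎

### D. Completion of the Proof

By Lemma 1, $\Pi b_U=b_U$. Lemma 2 and symmetry then give

$$\mathbb E[T_mf]=\sum_{r=1}^k\binom kr\langle\Pi a_{[r]},b_{[r]}\rangle .$$

By the Cauchy–Schwarz inequality and Lemma 1,

$$\mathbb E[T_mf]^2\le\Big(\sum_{r=1}^k\frac{K^r}{r!}\|\Pi a_{[r]}\|^2\Big)\cdot2e\,\mathbb E[f^2].$$

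Lemmas 3 and 4, the triangle inequality and $k\le L$ give $K^r\|\Pi a_{[r]}\|^2\le\theta^r\min\{1,2\varepsilon r\}^m$. Since $2e(e^\theta-1)\le10\theta$ for $\theta\in[0,1]$, this proves (1). ∎

*Proof of Corollary 1.* Since $1/\mu=L/w^2\le L/\log^2n$, both thresholds are at most $L$. An estimator of order $0$ or degree $0$ has correlation $0$. Otherwise $\Gamma\le n^{\gamma/2}$ and $\theta\le256n^{-\gamma/2}$. This gives the first claim, which is trivial if $\theta>1$.

For the second claim, split the sum in (1) at $r=\varepsilon^{-1/2}$. The two parts contribute at most $10(2\sqrt\varepsilon)^m$ and $10\,\theta^{1/\sqrt\varepsilon}$. Both are $n^{-\omega(1)}$. ∎

## IV. Achievability (Proof of Theorem 2)

### A. Outline of the Assembler

We use three batches of $K'=\lfloor C_\eta n\ln n/(3w)\rfloor$ reads each. The first two batches provide a list of *seeds*, one of which is a window of $x$. The second batch also provides a rule that extends a correct window by one symbol. The third batch tests the strings grown from the seeds.

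Put

$$t=K'w/n\ge\tfrac14C_\eta\ln n,\qquad v=(1+\eta/2)\log n,\qquad \ell=\lceil(1-\eta/8)L\rceil .$$

Fix a constant $\rho=\rho(\eta)\in(0,1/3]$ so small that

$$\Big(\frac{1+\sqrt{2\rho}}2\Big)^v\le n^{-1-\eta/4}. \tag{6}$$

We take $C_\eta=\max\{16/\rho^2,\,1280/\eta\}$ and assume that $n$ is large.

### B. Concentration Results

**Definition 5 (Incoherence).** The string $x$ is *$\rho$-incoherent* if, for every length $j\in[L/2,L]$, any two windows of length $j$ at different positions have inner product at most $\rho j$ in absolute value.

**Lemma 5.** Let $L\le n/2$. For $s\ne s'$, the signs $x_{s+u}x_{s'+u}$, $u\in[L]$, are independent and uniform. The string $x$ is $\rho$-incoherent except with probability at most $n^3e^{-\rho^2L/4}$.

*Proof.* Consider the multigraph with edges $\{s+u,s'+u\}$, $u\in[L]$. A cycle would force $s+[L]$ to contain a full coset of the subgroup generated by $s'-s$. No interval of length at most $n/2$ contains such a coset. So the graph is acyclic, and its edge products are independent and uniform. Hoeffding's inequality and a union bound over at most $n^2L$ choices give the second claim. ∎

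For the rest of this section, we condition on a $\rho$-incoherent $x$. Its length-$L$ windows are then at pairwise Hamming distance at least $L/3$.

Suppose that two sign strings agree in a fraction $a$ of their positions, and that one of them passes through the erasure channel. Given its size, the visible set is uniform. Hence

$$\Pr(\text{at least $v$ symbols are visible, and the strings are compatible})\le a^v. \tag{7}$$

**Definition 6 (Voting rule).** Let $z\in\{\pm1\}^\ell$. A read $y$ *votes for* $b\in\{\pm1\}$ if, for some $u\in[\ell+1:L]$,

- $y_u=b$, and
- $(y_{u-\ell},\dots,y_{u-1})$ has at least $v$ visible symbols and is compatible with $z$.

Let $\Phi(z)$ be the sign for which more reads of the second batch vote, with $+1$ in case of a tie.

**Lemma 6.** With high probability,

$$\Phi(x_{p-\ell},\dots,x_{p-1})=x_p\qquad\text{for all }p\in\mathbb Z_n. \tag{8}$$

*Proof.* Fix $p$ and consider a read with starting point $S$. We have $\ell\varepsilon\ge(1+3\eta/4)\log n$, so $\Pr(\mathrm{Bin}(\ell,\varepsilon)\ge v)\ge1/2$. The offsets with $S+u=p$ thus produce a vote for $x_p$ with probability at least $(L-\ell)\varepsilon/(2n)\ge\eta w/(20n)$.

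A vote for $-x_p$ needs an offset with $S+u\ne p$. By incoherence, (6) and (7), it has probability at most $L\varepsilon\,n^{-1-\eta/4}$.

The two vote counts are therefore binomial, with means at least $\eta t/20$ and at most $tn^{-\eta/4}$, respectively. By the Chernoff bounds, each falls on the wrong side of $\eta t/40$ with probability at most $e^{-\eta t/160}\le n^{-2}$. A union bound over $p$ completes the proof. ∎

Iterating $\Phi$ from the given symbols proves part b) of the theorem.

**Lemma 7.** From the first two batches one can compute a list $\mathcal Z\subseteq\{\pm1\}^\ell$ that contains a window of $x$ with high probability. Its size and the computing time are $\exp(O(\log n+\log^2n/\mu))$.

*Proof.* If $w\le18\log n$, list all strings. This is within the bound, because $L=w^2/\mu\le324\log^2n/\mu$.

Otherwise, let $k=\lceil18\log n/\mu\rceil\le2/\varepsilon$ and $b=\lfloor L/2\rfloor$. A *template* is a concatenation of seven blocks. Each block is formed by overlaying $k$ pairwise compatible length-$b$ substrings of reads from the first batch. There are at most $(K'L)^{7k}$ templates, each of length $7b\ge3L$.

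For each template, place every read of the second batch at all offsets where it lies inside the template and is compatible with it. At each position in $[L+1:L+\ell]$, take a visible symbol from some placed read, or $+1$ if there is none. Add the resulting string to $\mathcal Z$.

Consider the seven consecutive blocks of $x_1,\dots,x_{7b}$. The number of first-batch reads that contain a given block is binomial, with mean at least $t/(2\varepsilon)\ge tk/4$. With high probability there are at least $k$ such reads for each block. Use the first $k$ of them to form a template. This template shows each symbol independently with probability $\pi=1-\delta^k\ge\frac12\min\{k\varepsilon,1\}$.

A second-batch read is compatible with this template at a given wrong offset with probability at most

$$(1-\varepsilon\pi)^{L/3}\le e^{-\min\{k\mu,\,w\}/6}\le n^{-3}.$$

There are at most $3LK'=o(n^3)$ pairs of a read and an offset. So, with high probability, all placements are correct.

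A position in $[L+1:2L]$ is visible in no second-batch read with probability at most $e^{-t}\le n^{-2}$. Every read that covers such a position lies inside the template and is placed. Hence the resulting seed is $(x_{L+1},\dots,x_{L+\ell})$ with high probability. ∎

**Lemma 8.** Let $x'\in\{\pm1\}^{\mathbb Z_n}$ have no length-$L$ window in common with $x$. A fresh read is compatible with no window of $x'$ with probability at least $\varepsilon/3$.

*Proof.* Let $z_s$ and $z'_j$ be the length-$L$ windows of $x$ and $x'$. Call $s$ and $j$ *close* if these windows are at distance less than $L/6$. Each $j$ is close to at most one $s$. Hence at least $n/2$ values of $s$ are close to at most one $j$. Call these values *good*.

Fix $j$, and suppose that $N$ windows $z_s$ have inner product at least $\sqrt{2\rho}\,L$ with $z'_j$. Applying the Cauchy–Schwarz inequality to their sum gives $2\rho N^2L^2\le L(NL+\rho N^2L)$. Thus $N\le1/\rho$.

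Let $q_s$ be the probability that a read from $s$ is compatible with some $z'_j$ that is not close to $s$. By (6) and (7),

$$\frac1n\sum_sq_s\le\Pr(\mathrm{Bin}(L,\varepsilon)<v)+\rho^{-1}(5/6)^v+n^{-\eta/4}=o(1).$$

If $s$ is good, its close window, if any, differs from $z_s$ in some position. The read is therefore incompatible with that window with probability at least $\varepsilon$. Incompatibility is an increasing event in the set of visible positions. By Harris's inequality, the read is incompatible with all windows of $x'$ with probability at least $\varepsilon(1-q_s)$. Averaging over $s$ gives at least $\varepsilon(1/2-o(1))$. ∎

### C. Assembly Algorithm and Its Analysis

> **Algorithm 1.**
> 1. Compute the list $\mathcal Z$ of Lemma 7.
> 2. Extend each seed to a string $x'$ of length $n$ by iterating $\Phi$.
> 3. Discard $x'$ unless it satisfies the cyclic recursion (8), with $x'$ in place of $x$.
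> 4. Output any remaining $x'$ such that every read of the third batch is compatible with some window of $x'$. If there is none, declare failure.

Assume the conclusions of Lemmas 6 and 7. The correct seed generates a rotation of $x$, which passes steps 3 and 4.

Two strings that satisfy (8) and share a length-$\ell$ window are rotations of each other. Hence every incorrect string that survives step 3 meets the hypothesis of Lemma 8. Given $x$, these strings are independent of the third batch. The probability that any of them passes step 4 is therefore at most $|\mathcal Z|e^{-K'\varepsilon/3}$.

Since $\log^2n/\mu\le L$, we have $\ln|\mathcal Z|=O(L)=O(n^{1/3})$. On the other hand, $K'\varepsilon=tn/L\ge n^{2/3}$. So this probability vanishes. The running time is $\mathrm{poly}(n)$ per seed, which proves part a). ∎

By (6), (7) and a union bound, $Y_0$ is with high probability compatible with $x$ only at its true position. Thus, under the hypotheses of Theorem 2, an unrestricted estimator recovers every $T_m$ with high probability.

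## V. Conclusion

In the ranges considered here, $L(1-\delta)$ decides whether a random sequence can be assembled, while $L(1-\delta)^2$ decides the degree needed to extend a single read. The degree becomes super-logarithmic when two overlapping reads share $o(\log n)$ visible symbols. For storage, a known prefix of one read length permits polynomial-time recovery.

We have not proved hardness for all algorithms. A reduction from a standard average-case assumption would be valuable. It would face the obstacle that any party who knows one window of the string can assemble all of it. Our lower bound stops before $K=n^2$, and the number of reads at which the barrier disappears is open. So are the exact constants in the order and degree thresholds.

## Appendix A: Standard Facts Used in This Work

*Hoeffding decomposition* [21]. Let $Z_1,\dots,Z_K$ be i.i.d. Let $f$ be the average of a bounded symmetric kernel $h$ over all $k$-subsets. There are $v_0,\dots,v_k\ge0$ such that

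$$\mathbb E f^2=\sum_j\binom kj^2\binom Kj^{-1}v_j,\qquad \mathbb E\big[\mathbb E[h\mid Z_1,\dots,Z_r]^2\big]=\sum_{j\le r}\binom rjv_j .$$

*Cumulants.* The joint cumulant is

$$\kappa(Z_0,\dots,Z_j)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\mathbb E\prod_{i\in B}Z_i,$$

where $\mathcal P$ runs over the partitions of $[0:j]$. It is multilinear. It vanishes if the arguments split into two nonempty independent groups. Also, $\mathbb E\prod_iZ_i=\sum_{\mathcal P}\prod_{B\in\mathcal P}\kappa((Z_i)_{i\in B})$. The sum $\sum_{\mathcal P}(|\mathcal P|-1)!$ counts the ordered partitions whose first block contains $0$, so it is at most $(j+1)^j$.

*Tail and moment bounds.* A sum of $j$ independent uniform signs exceeds $\rho j$ in absolute value with probability at most $2e^{-\rho^2j/2}$. If $N$ is binomial with mean $M$, then

$$\Pr(N\le M/2)\le e^{-M/8},\qquad \Pr(N\ge a)\le(eM/a)^a,\qquad \mathbb EN^r\le(M+r)^r .$$

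The last bound follows by induction from $\mathbb EN^r\le M\,\mathbb E(N+1)^{r-1}$.

*Harris's inequality* [22]. Increasing events in independent Bernoulli variables are nonnegatively correlated.

## Appendix B: Proof of Theorem 3

By ignoring reads, assume that $K=nM$ with $M=L^2$. Let $k=\lceil1000\log n/\mu\rceil$. The hypothesis on $w$ gives

$$k\varepsilon\le2,\qquad k^2/M\le4/w^2=o(1),\qquad (k+3)\log n\le L/200. \tag{9}$$

In this appendix, $\|\cdot\|_2$ refers to the true law of the reads.

For an ordered tuple $\mathbf i=(i_1,\dots,i_k)$ of distinct indices in $[K]$, form an array with $k+1$ rows and $L-1$ columns. Its rows are $(Y_{0,2},\dots,Y_{0,L})$ and $(Y_{i_a,1},\dots,Y_{i_a,L-1})$ for $a\in[k]$. Let $I_{\mathbf i}$ indicate that the rows are pairwise compatible, and put

$$g=\sum_{\mathbf i}I_{\mathbf i}\,Y_{i_1,L}.$$

The *sources* of the rows are $S_0+1,S_{i_1},\dots,S_{i_k}$. Call $\mathbf i$ *true* if all its sources coincide, and *false* otherwise. We show that $\|g-\varepsilon M^kT_1\|_2=o(\varepsilon M^k)$, and then reduce the degree.

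*True tuples.* These contribute $T_1Z$, where $Z$ counts the true tuples with $Y_{i_1,L}\ne0$. We have $\mathbb EZ=(1-o(1))\varepsilon M^k$. At most $K^{2k-j}k^{2j}/j!$ pairs of tuples share exactly $j$ reads. Treating the cases $i_1\ne i_1'$ and $i_1=i_1'$ separately gives

$$\mathbb EZ^2\le\big(\varepsilon^2M^{2k}+\varepsilon M^{2k-1}\big)e^{k^2/M}.$$

Since $\varepsilon M\to\infty$, it follows that $\|Z-\varepsilon M^k\|_2=o(\varepsilon M^k)$.

*False tuples.* Their total contribution is at most $K^k$ in absolute value. By Lemma 5 and (9), its restriction to the event that $x$ is not $\frac13$-incoherent has norm at most

$$M^kn^{k+3/2}e^{-L/72}\le M^kn^{-3/2}.$$

Now condition on a $\frac13$-incoherent $x$ and on all starting points. Suppose that the most frequent source of $\mathbf i$ occurs $k+1-j$ times, where $j\ge1$. At least $(k+1)j/2$ pairs of rows then have different sources. Before erasures, each such pair differs in at least $(L-1)/3\ge L/4$ columns.

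Let column $u$ contain $a_u$ plus signs and $b_u$ minus signs before erasures. Then $\sum_ua_ub_u\ge kjL/8$. The column shows both signs with probability $(1-\delta^{a_u})(1-\delta^{b_u})$, which is at least $\varepsilon^2a_ub_u/9$ because $k\varepsilon\le2$. Hence

$$\Pr(I_{\mathbf i}=1\mid x,S_0,\dots,S_K)\le e^{-\mu kj/72}\le n^{-12j}.$$

Let $N_*$ be the largest number of reads among $Y_1,\dots,Y_K$ with a common starting point. To specify a tuple with a given $j$, choose the most frequent source, the $j$ other rows, and then the reads. This gives at most $n((k+1)K)^jN_*^k\le n^{1+2j}N_*^k$ tuples.

By the triangle inequality, the false tuples have conditional norm at most $N_*^k\sum_{j\ge1}n^{1-4j}=O(n^{-3}N_*^k)$. Finally, $\mathbb EN_*^{2k}\le n(M+2k)^{2k}=O(nM^{2k})$. Since $\varepsilon\ge1/n$, the false tuples contribute $o(\varepsilon M^k)$ in norm.

*Reducing the degree.* Call a set $A$ of cells in one column *mixed* if all its cells are visible and both signs occur. Inclusion–exclusion gives

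$$I_{\mathbf i}=\prod_{u=1}^{L-1}\Big(1-\sum_{A\subseteq\text{column }u}(-1)^{|A|}\,\mathbf 1\{A\text{ is mixed}\}\Big).$$

Expand the product, and let $\tilde I_{\mathbf i}$ keep the terms that involve at most $D$ cells. Let $V_u$ be the number of visible cells in column $u$. The $V_u$ are independent $\mathrm{Bin}(k+1,\varepsilon)$ variables, and

$$|I_{\mathbf i}-\tilde I_{\mathbf i}|\le2^{-D}\prod_u\Big(1+\sum_{a\ge2}\binom{V_u}a2^a\Big).$$

A factor equals $1$ if $V_u\le1$, and is at most $3^{V_u}$ otherwise. Its second moment is therefore at most

$$1+\mathbb E\Big[\binom{V_u}29^{V_u}\Big]=1+81\binom{k+1}2\varepsilon^2(1+8\varepsilon)^{k-1}=1+O(k^2\varepsilon^2).$$

Thus $\|I_{\mathbf i}-\tilde I_{\mathbf i}\|_2\le2^{-D}e^{O(k^2\mu)}$. Since $k^2\mu\ge k\log n$, a choice $D=O(k^2\mu)$ makes this at most $n^{-k-2}$.

Let $f=\sum_{\mathbf i}\tilde I_{\mathbf i}Y_{i_1,L}$. Then $\|f-g\|_2\le M^kn^{-2}=o(\varepsilon M^k)$, so $\mathrm{Corr}_1(f)\to1$. The order of $f$ is at most $k$, and its degree is at most $D+1=O(\mu+\log^2n/\mu)$. ∎

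## Appendix C: Proof of Proposition 1

The reads are i.i.d. given $x$, so the mutual information is at most $K\,I(x;Y_1)$. Condition on the erasure pattern of $Y_1$, which is independent of $x$ and leaves $V$ visible positions. The visible word $U$ is uniform on $\{\pm1\}^V$.

Let $U'$ be read from the same $x$ with the same pattern, at an independent starting point. By Lemma 5, $\Pr(U=U')\le1/n+2^{-V}$. Shannon entropy is at least collision entropy, so Jensen's inequality gives $H(U\mid x)\ge-\log\Pr(U=U')$. Therefore $I(x;U)\le\log(1+2^V/n)$, which proves (2).

For $\lambda\in(0,1]$, we have $\ln(1+z)\le z^\lambda/\lambda$ and $\mathbb E2^{\lambda V}\le e^{w(2^\lambda-1)}$. If $w\le(1-\eta)\log n$, a small fixed $\lambda$ gives $\mathbb E\log(1+2^V/n)\le n^{-\Omega(1)}$. The mutual information is then $o(n)$. Any output is correct for at most $n$ of the $2^n$ strings. By Fano's inequality, the success probability is at most $(o(n)+1)/(n-\log n)=o(1)$. ∎

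## References

[1] E. S. Lander and M. S. Waterman, "Genomic mapping by fingerprinting random clones: A mathematical analysis," *Genomics*, vol. 2, no. 3, 1988.

[2] A. S. Motahari, G. Bresler, and D. N. C. Tse, "Information theory of DNA shotgun sequencing," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, 2013.

[3] A. Motahari, K. Ramchandran, D. Tse, and N. Ma, "Optimal DNA shotgun sequencing: Noisy reads are as good as noiseless reads," in *Proc. IEEE ISIT*, 2013.

[4] S. Ganguly, E. Mossel, and M. Z. Rácz, "Sequence assembly from corrupted shotgun reads," in *Proc. IEEE ISIT*, 2016.

[5] I. Shomorony, T. Courtade, and D. Tse, "Do read errors matter for genome assembly?" arXiv:1501.06194, 2015.

[6] A. N. Ravi, A. Vahid, and I. Shomorony, "Coded shotgun sequencing," *IEEE J. Sel. Areas Inf. Theory*, vol. 3, no. 1, 2022.

[7] H. Narayanan, P. Krishnan, and N. Parekh, "On achievable rates for the shotgun sequencing channel with erasures," arXiv:2401.16342, 2024.

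[8] M. I. Ali, H. Narayanan, and P. Krishnan, "A converse for the capacity of the shotgun sequencing channel with erasures," arXiv:2509.21216, 2025.

[9] J. Liu and N. Raviv, "The capacity of the noisy torn paper channel and the noisy shuffling channel," arXiv:2610.19300, 2026.

[10] P. Medvedev, K. Georgiou, G. Myers, and M. Brudno, "Computability of models for sequence assembly," in *Proc. WABI*, 2007.

[11] I. Shomorony, S. H. Kim, T. A. Courtade, and D. N. C. Tse, "Information-optimal genome assembly via sparse read-overlap graphs," *Bioinformatics*, vol. 32, no. 17, 2016.

[12] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, vol. 50, no. 3, 2022.

[13] A. S. Wein, "Computational complexity of statistics: New insights from low-degree polynomials," arXiv:2506.10748, 2025.

[14] S. Mao, "The polynomial-time low-degree conjecture is false," arXiv:2607.20318, 2026.

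[15] B. Even, C. Giraud, and N. Verzelen, "Computation-information gap in high-dimensional clustering," arXiv:2402.18378, 2024.

[16] C. Mao, A. S. Wein, and S. Zhang, "Detection-recovery gap for planted dense cycles," in *Proc. COLT*, 2023.

[17] Y. Sohn and A. S. Wein, "Sharp phase transitions in estimation with low-degree polynomials," in *Proc. ACM STOC*, 2025.

[18] A. Carpentier, S. M. Giancola, C. Giraud, and N. Verzelen, "Low-degree lower bounds via almost orthonormal bases," arXiv:2509.09353, 2025.

[19] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm, "Statistical query algorithms and low-degree tests are almost equivalent," in *Proc. COLT*, 2021.

[20] A. M. Frieze, F. P. Preparata, and E. Upfal, "Optimal reconstruction of a sequence from its probes," *J. Comput. Biol.*, vol. 6, 1999.

[21] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, no. 3, 1948.

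[22] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
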